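# How many scenarios decide the solvability of a monotone stochastic variational inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integration-free existence statements for stochastic variational inequalities typically impose a coercivity condition on each scenario. Such conditions guarantee solvability under every distribution, but they are not necessary. We ask how many scenarios must be examined together to obtain an exact test. For finitely many monotone Lipschitz maps on $\mathbb R^n$ and a closed convex set, the answer is
$$h(n)=\frac{n(n+3)}2-1.$$
If every mixture of at most $h(n)$ scenarios is solvable, then so is every mixture, and no smaller number suffices. No coercivity or boundedness is assumed. For gradient maps, the exact answer is $2n-1$. For arbitrary maximal monotone operators, $(n+2)^2$ scenarios suffice.

## 1 Introduction

**Motivation:** Ravat and Shanbhag [14] give conditions on the scenario maps $G(\cdot;\omega)$ under which the variational inequality with map $F(x)=\mathbb E[G(x;\omega)]$ has a solution. Their central hypothesis is that, for a common vector $x^{\rm ref}\in K$,
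$$\liminf_{x\in K,\ \|x\|\to\infty}\langle G(x;\omega),x-x^{\rm ref}\rangle>0\quad\text{almost surely}.\tag{1}$$
On a finite sample space, this condition does not involve the values of the positive probabilities, so it certifies all reweightings at once. It is natural to look for an exact test of that conclusion.

**Example 1.** Let $K=\mathbb R^2$, let $J$ be the rotation by a right angle, and let $G(x;\omega)=a(\omega)Jx+q(\omega)$.

(a) If $a>0$, every mixture of scenarios has a zero. Yet (1) fails, because its inner product is linear in $x-x^{\rm ref}$.

(b) If $a=\pm1$ and $q$ is a nonzero constant, each scenario has a unique zero, but the equal mixture has none.

Thus coercivity asks too much, and solvability of the individual scenarios asks too little. Is it enough to examine a bounded number of scenarios at a time, and what is the least such number?

**Contributions:**

**(i) Monotone Lipschitz maps.** The least number is $h(n)$ (Theorems 6 and 13). Its first values are $1,4,8,13$.

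**(ii) Gradient maps.** For convex minimization, it is $2n-1$ (Theorem 8 and Proposition 14). The difference from $h(n)$ is exactly the dimension of the space of skew-symmetric $n\times n$ matrices.

**(iii) Multi-valued maps.** For maximal monotone operators, it lies between $h(n)$ and $(n+2)^2$ (Theorem 10).

**Remark:** The test ranges over all weights on each small set of scenarios. It characterizes solvability but is not a finite algorithm. It extends to general probability spaces when the scenario maps span a finite-dimensional space (Corollary 7).

**Background and literature review:** The closest existence results are those of [14]. Cui, Sun and Zhang [6] treat multistage pseudomonotone problems under a fixed distribution. The Brézis–Haraux theorem [3] and its extensions [1, 4] describe ranges of sums of monotone operators under additional hypotheses. They do so up to closure and relative interior, which leaves solvability at boundary points undecided.

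Scenario counts that are linear in $n$ are familiar from the scenario approach [5] and from multicriteria optimization [7]. Hanneke et al. [9] show that $n+1$ reweighted strictly convex functions reproduce the minimizer of a mixture, and that $2n$ data points suffice for least squares. Those results certify or preserve a given solution. Here the property to be preserved is the absence of any solution. We know of no earlier scenario bound for it.

Our upper bounds use the idea of facial reduction, due to Borwein and Wolkowicz [2]. The mean-zero corrections below are skew-affine analogues of the nonanticipativity multipliers of [13]. Theorem 10 also uses the convexification of a monotone graph that underlies Fitzpatrick's representation [8].

### 1.1 Formulations

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, with normal cone map $N_K$. The problem SVI$(K,F)$ asks for $x$ with $0\in F(x)+N_K(x)$. A **mixture of $s$ scenarios** is a convex combination of $s$ maps $G(\cdot;\omega)$. It is **solvable** if this inclusion has a solution when $F$ is that combination.

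Section 2 collects preliminaries. Section 3 proves that $h(n)$ scenarios suffice, and Section 4 treats gradient and multi-valued maps. Section 5 proves sharpness.

## 2 Assumptions, examples, and background

### 2.1 Assumptions

**Assumption 1.** Each $G(\cdot;\omega):\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous.

A map $L(x)=q+Mx$ with $M^T=-M$ is called **skew-affine**. We put $\|L\|^2=\|q\|^2+\sum_{i<j}M_{ij}^2$.

### 2.2 Examples

**Example 2 (Infinite sample spaces).** Let $K=\mathbb R$, and let $G(x;j)=\min\{x-j,0\}$ have probability $2^{-j}$ for $j\ge1$. Every finite mixture has a zero, while $F<0$ everywhere. Some restriction on the family of scenarios is therefore needed.

**Example 3 (Nonattainment on a single line).** Let $\rho(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-\frac12$ for $s\ge1$. For $x\in\mathbb R^k$, define
$$\gamma(x)=\|x\|-3x_1,\qquad B_k=\{\gamma\le0\},\qquad f=\rho\circ\gamma,$$
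$$g_k(t,x)=f(x)+\sum_{j\ge1}2^{-j}\rho\big(\ell_j(t,x)-f(x)\big),\qquad \ell_j(t,x)=\frac1{j^2}-\frac{x_1}{j}-\frac t{j^3}.$$
For $k=0$, read $x_1=0$.

The gradient of $f$ is bounded and Lipschitz, since $\|\nabla\gamma\|\le4$, $\rho'(\gamma)\le4\|x\|$ and $\|\nabla^2\gamma\|\le1/\|x\|$. The same then holds for $\nabla g_k$. The function $(a,b)\mapsto b+\rho(a-b)$ is convex and nondecreasing in $b$, so $g_k$ is convex. It has two further properties.

**(P1)** If $\partial_tg_k(t,x)=0$, then $x\ne0$ and $\nabla g_k(t,x)=(0,\nabla f(x))$.

**(P2)** If $x\ne0$, then $\partial_tg_k(t,x)=0$ for all large $t$.

Indeed, $\partial_tg_k=0$ exactly when $\ell_j\le f$ for all $j$. At $x=0$ this fails for $j>t$. If $x\ne0$, then $f(x)>0$ or $x_1>0$, so $\ell_j(0,x)\le f(x)$ for all but finitely many $j$. The remaining inequalities hold for large $t$. Section 5 builds on this example.

### 2.3 Background on monotone maps and sparse weights

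We use the following standard facts on a Euclidean space $V$; see [11] and [12, Ch. 12].

- Every monotone subset of $V\times V$ has a maximal monotone extension.
- If $G$ is continuous and monotone on $K$, then $G+N_K$ is maximal monotone.
- Adding a continuous monotone map on $V$ preserves maximality.
- A maximal monotone $A$ has a closed graph and a convex zero set, and $A+\varepsilon\,\mathrm{Id}$ is onto for $\varepsilon>0$.

If $A$ is maximal monotone and $\langle w,u\rangle\le0$ for every $w$ in its range, then
$$v\in A(x),\quad v\perp u\quad\Longrightarrow\quad v\in A(x+tu)\quad(t\ge0).\tag{2}$$
This follows from $\langle w-v,y-x-tu\rangle\ge0$ for all $w\in A(y)$.

**Lemma 1 (Sparse weights).** Let $\Lambda\subseteq\mathbb R^I$ be a subspace of codimension $r$, with $I$ finite. If a homogeneous polynomial $p$ of degree $e$ is nonzero somewhere on $\Lambda\cap\mathbb R^I_+$, then it is nonzero at a point of that set with at most $r+e$ positive entries.

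*Proof.* Among the points of $\Lambda\cap\mathbb R^I_+$ where $p\ne0$, choose one with minimal support $S$. Suppose $|S|>r+e$. Then $\Lambda_S=\Lambda\cap\mathbb R^S$ has dimension greater than $e$. The pointed polyhedral cone $\Lambda_S\cap\mathbb R^S_+$ has interior in $\Lambda_S$, so it has more than $e$ facets. By minimality, $p$ vanishes on each facet. Hence the nonzero polynomial $p|_{\Lambda_S}$ has more than $e$ nonproportional linear factors, which is impossible. ∎

## 3 SVIs with single-valued mappings

Fix $I=\{0,\dots,m\}$ and a vector $\lambda\in\mathbb R^I$ with positive entries. Index $0$ will carry the normal cone. A family $(a_i)$ is **balanced** if $\sum\lambda_ia_i=0$. A **weight** is a vector $\mu\in\mathbb R_+^I$ with $\mu_0>0$.

**Definition 3.1 (System).** A system $\Gamma$ on $V$ consists of monotone, possibly empty, sets $\Gamma_i\subseteq V\times V$, $i\in I$. For $i\ge1$, the set $\Gamma_i$ must lie in the graph of a monotone Lipschitz map $G_i:V\to V$. A **$\mu$-solution** consists of a point $x$ and vectors $v_i$, $i\in\operatorname{supp}\mu$, with $(x,v_i)\in\Gamma_i$ and $\sum\mu_iv_i=0$.

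**Definition 3.2 (Reduction).** A reduction of $\Gamma$ consists of balanced skew-affine maps $L_i$, a nonempty affine subspace $U\subseteq V$, a linear subspace $\Lambda\ni\lambda$, and a homogeneous polynomial $p$ with $p(\lambda)\ne0$. For every weight $\mu\in\Lambda$ with $p(\mu)\ne0$, every $\mu$-solution must satisfy
$$x\in U,\qquad v_i=L_i(x)\quad(i\in\operatorname{supp}\mu).$$
The **cost** of the reduction is $\operatorname{codim}\Lambda+\deg p+\dim U$.

A reduction turns a solution of a mixture into a common solution of corrected scenario problems, to which Helly's theorem applies.

### 3.1 Eliminating a direction

**Lemma 2 (Escape direction).** Let $A_0$ be maximal monotone, and let $A_1,\dots,A_m$ be monotone Lipschitz maps on $V$. If $\sum\lambda_iA_i$ has no zero, there are a unit vector $u$, balanced vectors $b_i\perp u$, and scalars $\beta_i$ with $\sum\lambda_i\beta_i\ge0$, such that
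$$\langle v,u\rangle+\langle b_i,x\rangle+\beta_i\le0\tag{3}$$
for all $(x,v)$ in the graph of $A_i$.

*Proof.* Choose $x_\varepsilon$ and $v_i^\varepsilon\in A_i(x_\varepsilon)$ with $\sum\lambda_iv_i^\varepsilon=-\varepsilon x_\varepsilon$. Since the sum has a closed graph and no zero, $r=\|x_\varepsilon\|\to\infty$ as $\varepsilon\downarrow0$.

Lipschitz continuity gives $v_i^\varepsilon=O(r)$ for $i\ge1$, and the equation gives it for $i=0$. Monotonicity against a fixed point of each graph gives $\langle v_i^\varepsilon,x_\varepsilon\rangle\ge-O(r)$. The weighted sum of these inner products is $-\varepsilon r^2\le0$, so each is $O(r)$.

Pass to a sequence along which
$$x_\varepsilon/r\to u,\qquad v_i^\varepsilon/r\to b_i,\qquad-\langle v_i^\varepsilon,x_\varepsilon\rangle/r\to\beta_i.$$
Then $b_i\perp u$, $\sum\lambda_ib_i=0$ and $\sum\lambda_i\beta_i\ge0$. Dividing $\langle v-v_i^\varepsilon,x-x_\varepsilon\rangle\ge0$ by $r$ yields (3). ∎

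**Lemma 3 (Elimination).** Let $\Gamma$ be a system, $u$ a unit vector, and $(b_i,\beta_i)\in u^\perp\times\mathbb R$ a balanced family. Suppose (3) holds on $\Gamma_0$ for $i=0$, and on the graph of $G_i$ for $i\ge1$. Let $\Pi$ be the projection onto $u^\perp$, and put
$$S_i(x)=\langle u,x\rangle b_i-(\langle b_i,x\rangle+\beta_i)u,\qquad\Lambda_1=\Big\{\mu:\sum\mu_i(b_i,\beta_i)=0\Big\},$$
$$\Gamma_i'=\{(\Pi x,\,v-S_i(x)):(x,v)\in\Gamma_i,\ v-S_i(x)\perp u\}.$$
Then $\Gamma'$ is a system on $u^\perp$. Each reduction $(L_i',U',\Lambda',p)$ of $\Gamma'$ yields the reduction
$$(S_i+L_i'\circ\Pi,\ \ U'+\mathbb Ru,\ \ \Lambda_1\cap\Lambda',\ \ p)$$
of $\Gamma$. The cost increases by at most $\operatorname{codim}\Lambda_1+1$.

*Proof.* The sets $\Gamma_i'$ are monotone because $S_i$ is skew-affine. Inequality (3) says that $\langle v-S_i(x),u\rangle\le0$.

For $i\ge1$, the maps $y\mapsto\Pi(G_i-S_i)(y+tu)$ on $u^\perp$ are monotone and have a common Lipschitz constant. If $(y,w)\in\Gamma_i'$, then by (2) they send $y$ to $w$ for all large $t$. When $\Gamma_i'\ne\emptyset$, the Arzelà–Ascoli theorem thus gives a monotone Lipschitz limit whose graph contains $\Gamma'_i$. When $\Gamma_i'=\emptyset$, take the zero map.

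Consider a $\mu$-solution with $\mu\in\Lambda_1$. The vectors $w_i=v_i-S_i(x)$ satisfy $\sum\mu_iw_i=0$ and $\langle w_i,u\rangle\le0$. Hence each is orthogonal to $u$, and $(\Pi x,(w_i))$ is a $\mu$-solution of $\Gamma'$. Applying the reduction of $\Gamma'$ proves the claim. ∎

### 3.2 Existence of reductions

Call a system **conic** if each $\Gamma_i$ is invariant under positive scaling and $\langle x,v\rangle=0$ on $\Gamma_i$.

**Proposition 4 (Conic systems).** A conic system in dimension $k$ has a reduction of cost at most $k(k+1)/2$.

*Proof.* We use induction on $k$. We may assume $G_i(0)=0$: this follows from continuity if $\Gamma_i\neq\emptyset$, and otherwise we take $G_i=0$.

Let $P_i\ni0$ be the closed convex cone generated by $\Gamma_i$. Monotonicity and bilinearity give
$$\langle v,x'\rangle+\langle v',x\rangle\le0\qquad\text{for }(x,v),(x',v')\in P_i.\tag{4}$$
For $i\ge1$, compare $(y,G_i(y))$ with large multiples of points of $\Gamma_i$. This gives
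$$\langle v,y\rangle+\langle G_i(y),x\rangle\le0\qquad\text{for }(x,v)\in P_i,\ y\in V.\tag{5}$$
Since $\langle G_i(y),y\rangle\ge0$ and $G_i$ is maximal, it follows that
$$(x,v)\in P_i,\quad\langle x,v\rangle=0\quad\Longrightarrow\quad v=G_i(x)\qquad(i\ge1).\tag{6}$$
Put $P=\prod_iP_i$ and $\mathcal L=\{((x,v_i))_{i\in I}:\sum\lambda_iv_i=0\}$.

**Case 1: each $\Gamma_i$, $i\ge1$, lies in the graph of a skew-symmetric matrix $M_i$.** This always holds when $k\le1$. Choose $M_0$ to balance the family. Take $L_i=M_i$, $U=V$, $p=1$ and $\Lambda=\{\mu:\sum\mu_iM_i=0\}$. A $\mu$-solution has $v_i=M_ix$ for $i\ge1$, and therefore also for $i=0$. The cost is at most $k(k-1)/2+k$.

**Case 2: $P\cap\mathcal L$ contains a nonzero element $((u,b_i))_i$.** By (4), $\langle u,b_i\rangle\le0$, and balance forces equality. If $u=0$, then (6) and balance give $b_i=0$ for all $i$. So we may scale to $\|u\|=1$.

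By (4) and (5), Lemma 3 applies with $\beta_i=0$. The new system is conic, and $\operatorname{codim}\Lambda_1\le k-1$. By induction, the cost is at most $(k-1)k/2+k$.

**Case 3: neither case holds.** Then $k\ge2$ and $P\cap\mathcal L=\{0\}$. Hence $P^\circ+\mathcal L^\perp$ is the whole space, where $P^\circ$ is the polar cone. Taking relative interiors shows that $\mathcal L^\perp$ meets $\operatorname{ri}P^\circ$.

Every functional vanishing on $\mathcal L$ has the form $\sum\lambda_i(\langle v_i,y\rangle+\langle b_i,x_i\rangle)$ with $(b_i)$ balanced. We thus obtain
$$\langle v,y\rangle+\langle b_i,x\rangle\le0\quad\text{on }P_i,$$
with equality only on $N_i=P_i\cap-P_i$. Let $\Lambda=\{\mu:\sum\mu_ib_i=0\}$, which has codimension at most $k$. For $\mu\in\Lambda$, summing these inequalities shows that a $\mu$-solution has $(x,v_i)\in N_i$ on the support of $\mu$.

We will choose $p$ so that $p(\mu)\neq0$ forces $x=0$. Then (6) and $\mu_0>0$ force all $v_i=0$, and we can take $U=\{0\}$ and $L_i=0$.

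*Suppose $k\ge3$.* Write
$$N_i=\{(x,T_ix+w):x\in Z_i,\ w\in W_i\},$$
with subspaces $Z_i,W_i$ and linear maps $T_i:V\to V$. By (6), $W_i=\{0\}$ for $i\ge1$. Let $Q_i$ and $Q$ be the projections onto $Z_i^\perp$ and $W_0^\perp$. Every $\mu$-solution satisfies
$$R(\mu)x:=\Big(\sum\mu_iQ_ix,\ \ Q\sum\mu_iT_ix\Big)=0.$$
If $R(\lambda)x=0$, then $x$ lies in every $Z_i$ and extends to an element of $P\cap\mathcal L$, so $x=0$. Take for $p$ a $k\times k$ minor of $R(\mu)$ that is nonzero at $\lambda$. The cost is at most $2k\le k(k+1)/2$.

*Suppose $k=2$.* Assume that $N_i$, for some $i\ge1$, contains a nonzero pair $(x_0,v_0)$. By (4), $\langle v,x_0\rangle+\langle v_0,x\rangle=0$ on $P_i$. In particular $v_0\perp x_0$, and $x_0\ne0$ by (6). So $v_0=Mx_0$ for a skew-symmetric $M$.

For $(x,v)\in\Gamma_i$, the vector $v-Mx$ is orthogonal to both $x$ and $x_0$. It therefore vanishes if these are independent. By (6), it also vanishes if $x\in\mathbb Rx_0$. Thus $\Gamma_i$ lies in the graph of $M$.

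Since Case 1 fails, some $j\ge1$ has $N_j=\{0\}$. Taking $p=\mu_j$ gives cost at most $3$. ∎

**Proposition 5 (General systems).** A system in dimension $k$ has a reduction of cost at most $k(k+3)/2$.

*Proof.* We again use induction. Extend $\Gamma_0$ to a maximal monotone $A_0$, and put $A_i=G_i$ for $i\ge1$.

Suppose $\sum\lambda_iA_i$ has no zero, so that $k\ge1$. Apply Lemma 2, and decrease $\beta_0$ until $(\beta_i)$ is balanced. This preserves (3). Lemma 3 gives cost at most
$$(k-1)(k+2)/2+k+1=k(k+3)/2.$$

Otherwise there are $\bar x$ and balanced vectors $a_i\in A_i(\bar x)$. Impose the $k$ linear conditions $\sum\mu_ia_i=0$. For a $\mu$-solution, the nonnegative numbers $\langle v_i-a_i,x-\bar x\rangle$ then have weighted sum zero. Hence $(x-\bar x,(v_i-a_i))$ is a $\mu$-solution for
$$\Gamma_i'=\{t(x-\bar x,v-a_i):t>0,\ (x,v)\in\Gamma_i,\ \langle v-a_i,x-\bar x\rangle=0\}.$$
These sets are monotone, because for orthogonal pairs monotonicity takes the scale-invariant form (4).

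For $i\ge1$, put $H(z)=G_i(\bar x+z)-a_i$. If $H(z)=w\perp z$ and $0\le s\le1$, then for every $y$,
$$\langle H(y)-sw,y-sz\rangle=s\langle H(y)-w,y-z\rangle+(1-s)\langle H(y),y\rangle\ge0.$$
So $H(sz)=sw$. By Arzelà–Ascoli, the maps $H(s\,\cdot)/s$ have a subsequential limit as $s\downarrow0$. It is monotone and Lipschitz, and its graph contains $\Gamma_i'$.

Thus $\Gamma'$ is a conic system. Take its reduction from Proposition 4, and set $L_i(x)=a_i+L_i'(x-\bar x)$ and $U=\bar x+U'$. The cost is at most $k+k(k+1)/2$. ∎

### 3.3 Solvability

**Theorem 6 (Solvability of SVI$(K,F)$).** Let $\Omega$ be finite, and suppose Assumption 1 holds. The following are equivalent:

(a) SVI$(K,F)$ is solvable for every distribution on $\Omega$.

(b) Every mixture of at most $h(n)$ scenarios is solvable.

*Proof.* Clearly (a) implies (b). For the converse, suppose that $\sum_{i=1}^m\lambda_iG_i$ is unsolvable, with all $\lambda_i>0$. Put $\lambda_0=1$, $A_0=N_K$ and $A_i=G_i$, and let $\Gamma_i$ be the graph of $A_i$.

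A weight supported on $\{0\}$ has a solution. To contradict (b), it therefore suffices to find a weight with no solution and at most $h(n)+1$ positive entries.

Take $u,b_i,\beta_i$ from Lemma 2. The space $\Lambda_b=\{\mu:\sum\mu_ib_i=0\}$ has codimension at most $n-1$.

Suppose first that $\sum\mu_i\beta_i$ does not vanish identically on $\Lambda_b$. Perturbing $\lambda$ gives a positive $\mu\in\Lambda_b$ with $\sum\mu_i\beta_i>0$. By the conic Carathéodory theorem in $u^\perp\times\mathbb R$, we can keep $\mu_0$ and $\sum\mu_i(b_i,\beta_i)$ fixed while leaving at most $n\le h(n)$ other entries positive. Summing (3) shows that this weight has no solution.

Otherwise Lemma 3 applies with $\Lambda_1=\Lambda_b$. By Proposition 5, $\Gamma'$ has a reduction $(L_i',U',\Lambda',p)$ of cost at most $(n-1)(n+2)/2$. Put
$$L_i=S_i+L_i'\circ\Pi,\qquad D_i=\{x:L_i(x)\in A_i(x)\}.$$
Each $D_i$ is convex, being the zero set of the maximal monotone operator $A_i-L_i$. The sets $D_i$ have no common point, because $(L_i)$ is balanced and there is no $\lambda$-solution.

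By (2) and (3), $D_i+\mathbb R_+u\subseteq D_i$. Hence the projections $\Pi D_i$ also have no common point. Helly's theorem in $U'$ gives $H\subseteq I$ with
$$|H|\le\dim U'+1,\qquad U'\cap\bigcap_{i\in H}\Pi D_i=\emptyset.$$

Apply Lemma 1 to $\Lambda_1\cap\Lambda'$ and the polynomial $p(\mu)\,\mu_0\prod_{i\in H}\mu_i$. The resulting weight has at most
$$(n-1)+\frac{(n-1)(n+2)}2+2=h(n)+1$$
positive entries. By Lemma 3, a solution for this weight would satisfy $\Pi x\in U'$ and $x\in D_i$ for all $i\in H$. So it has no solution. ∎

**Corollary 7 (General probability spaces).** Suppose Assumption 1 holds, $G(x;\cdot)$ is integrable for each $x$, and the scenario maps span a finite-dimensional space, as affine maps do. If every mixture of at most $h(n)$ scenarios from a set of probability one is solvable, then SVI$(K,F)$ is solvable.

*Proof.* Coordinates on the span are linear combinations of components of point evaluations, so they are integrable. In finite dimensions, the mean of a random vector belongs to every convex set containing that vector almost surely. Hence $F$ is a finite mixture of scenarios from the given set, and Theorem 6 applies. ∎

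## 4 SVIs with gradient and multi-valued mappings

### 4.1 Gradient mappings

**Theorem 8 (Solvability of convex stochastic programs).** Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex. If every mixture of at most $2n-1$ of them attains its minimum on $K$, then every mixture does.

*Proof.* Suppose attainment fails for $\lambda$, and discard the indices of weight zero. Let $f_0$ be the indicator of $K$, with $\lambda_0=1$. By hypothesis, each $f_i$ is bounded below on $K$.

The relative interiors of the domains meet, so the conjugate of the sum is an exact infimal convolution [10, Th. 16.4]. This gives balanced vectors $v_i$ with $\inf\sum\lambda_if_i=-\sum\lambda_if_i^*(v_i)$. Put
$$e_i=f_i-\langle v_i,\cdot\rangle+f_i^*(v_i)\ge0.$$
Along a minimizing sequence $x_l\in K$, every $e_i(x_l)$ tends to zero. Nonattainment gives $\|x_l\|\to\infty$, and we may assume $x_l/\|x_l\|\to u$.

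Each sequence $f_i(x_l)$ is bounded, so $\langle v_i,x_l\rangle$ is bounded and $v_i\perp u$. Also, $u$ is a recession direction of $\{e_i\le1\}$, and hence of $D_i=\{e_i=0\}$ whenever that set is nonempty. The sets $D_i$ have no common point. Helly's theorem, applied to their projections onto $u^\perp$, gives a set $H$ with $|H|\le n$ and $\bigcap_HD_i=\emptyset$.

Lemma 1 gives $\mu\ge0$ with $\sum\mu_iv_i=0$, positive on $H\cup\{0\}$, and with at most $2n$ positive entries. The function $\sum\mu_if_i$ differs by a constant from $\sum\mu_ie_i$, whose infimum zero is unattained. This contradicts the hypothesis. ∎

### 4.2 Multi-valued mappings

In this subsection no index is distinguished, and $\mu$-solutions are otherwise defined as before.

**Lemma 9 (Convex feasibility).** Let $Z$ and $Y$ have dimensions $k$ and $l$. Let $P_1,\dots,P_m\subseteq Z\times Y$ be convex and invariant under positive scaling, with no $\lambda$-solution for some $\lambda>0$. Then there are a subspace $\Lambda\ni\lambda$ of codimension at most $kl$ and a nonempty set $H$ with $|H|\le2k+1$, such that no nonnegative $\mu\in\Lambda$ that is positive on $H$ has a solution.

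*Proof.* We use induction on $k+l$. If some $P_i$ is empty, take $H=\{i\}$ and $\Lambda=\mathbb R^m$. This covers $k=l=0$.

Otherwise, separate $\prod P_i$ from the subspace $\{((z,v_i))_i:\sum\lambda_iv_i=0\}$. We obtain $y$ and balanced $b_i$, not all zero, with $\langle v,y\rangle+\langle b_i,z\rangle\le0$ on $P_i$.

If $y\ne0$, impose the $k$ conditions $\sum\mu_ib_i=0$. Every $\mu$-solution then satisfies these inequalities with equality. Restrict each $P_i$ to its equality set, and project $Y$ onto $y^\perp$. There is still no $\lambda$-solution, since the omitted equation holds automatically. Apply induction.

If $y=0$, choose a minimal positively dependent subfamily $(b_i)_{i\in J}$ of the nonzero $b_i$. Its span has dimension $|J|-1\ge1$. When $\mu$ is positive on $J$, any solution $z$ is orthogonal to this span. Restrict $Z$ accordingly, apply induction, and add $J$ to $H$. The bound follows from $|J|\le2(|J|-1)$. ∎

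**Theorem 10 (Maximal monotone scenarios).** Let $A_1,\dots,A_m$ be maximal monotone on $\mathbb R^n$. If every mixture of at most $(n+2)^2$ of them has a zero, then every mixture has one. Here terms of weight zero are omitted.

*Proof.* Let $P_i$ consist of the nonempty finite positive combinations of the points
$$\big((x,1),(v,-\langle v,x\rangle)\big),\qquad v\in A_i(x).$$
A zero of the $\mu$-mixture gives a $\mu$-solution for these cones.

Conversely, scale a $\mu$-solution to the form $((x,1),(v_i,-c_i))$. Then $(x,v_i,c_i)$ is a convex combination of triples $(x',v',\langle v',x'\rangle)$ with $v'\in A_i(x')$. Monotonicity gives
$$c_i-\langle v_i,y\rangle-\langle w,x\rangle+\langle w,y\rangle\ge0\qquad(w\in A_i(y)).$$
Averaging over $(y,w)$ with the same convex combination yields $c_i\ge\langle v_i,x\rangle$. Equality holds because $\sum\mu_ic_i=0$ and $\sum\mu_iv_i=0$. Maximality now gives $v_i\in A_i(x)$.

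If some mixture has no zero, apply Lemma 9 with $k=l=n+1$, and then Lemma 1 with $p=\prod_H\mu_i$. This gives a mixture with no zero and at most $(n+1)^2+2(n+1)+1=(n+2)^2$ terms. ∎

Taking $A_i=G_i+N_K$ covers scenario maps that are merely continuous and monotone on $K$.

## 5 Examples revisited

We now iterate Example 3. Each step uses a projective change of variables to move nonattainment at infinity to the origin.

### 5.1 Sharpness for monotone mappings

For a map $A=(a,T)$ on $\mathbb R\times\mathbb R^{k-1}$, define $\widehat A$ on $\{y\in\mathbb R^k:y_1>0\}$ by
$$\widehat A(\sigma,\sigma x)=\sigma\big(-ta-\langle T,x\rangle,\ T\big),\qquad t=1/\sigma,$$
where $a$ and $T$ are evaluated at $(t,x)$. This operation is linear in $A$, and $\widehat A(\sigma,\sigma x)=0$ exactly when $A(t,x)=0$.

**Lemma 11 (Extension).** Let $A$ be $\nabla g_{k-1}$, or a map $(0,T(x))$ with $T$ monotone and Lipschitz. There is a monotone Lipschitz map $A^\sharp$ on $\mathbb R^k$ with $A^\sharp(0)=0$ and $A^\sharp=\widehat A$ on $B_k\setminus\{0\}$.

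*Proof.* The proof is in the appendix. ∎

Let $C(y)$ be $y$ minus its projection onto the closed unit ball. Define monotone Lipschitz maps $A^k_*,A^k_0,\dots,A^k_k$ on $\mathbb R\times\mathbb R^k$ by $A_0^k=\nabla g_k$, $A_*^0=0$ and, for $k\ge1$,
$$A_*^k(t,y)=\big(0,\ (A_*^{k-1})^\sharp(y)+C(y)\big),\qquad A_{i+1}^k(t,y)=\big(0,\ (A_i^{k-1})^\sharp(y)\big)\quad(0\le i<k).$$

**Proposition 12 (Zeros of the iterated example).** Let $\mu_0,\dots,\mu_k\ge0$, and let $L$ be skew-affine on $\mathbb R^k$ with $\|L\|\le1$. Put
$$E(t,y)=A_*^k(t,y)+\sum_{i=0}^k\mu_iA_i^k(t,y)+(0,L(y)).$$

(a) If $L=0$ and all $\mu_i>0$, then $E$ has no zero.

(b) Otherwise there is $y$ with $\|y\|\le2$ such that $E(t,y)=0$ for all large $t$.

*Proof.* For $k=0$ we have $E=\mu_0g_0'$, and (P1) gives the result. For $k\ge1$, put
$$T=C+(A_*^{k-1})^\sharp+\mu_0\nabla f+\sum_{i=1}^k\mu_i(A_{i-1}^{k-1})^\sharp+L.$$
By (P1) and (P2), if $y\ne0$ then $E(t,y)=(0,T(y))$ for large $t$. Every summand of $T$ other than $L$ is monotone and vanishes at zero, so its inner product with $y$ is nonnegative.

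Suppose $L(0)\ne0$. On the sphere $\|y\|=2$,
$$\langle T(y),y\rangle\ge\|y\|(\|y\|-1)-\|y\|=0.$$
By Brouwer's theorem, $T$ has a zero in the enclosed ball. This zero is not the origin, since $T(0)=L(0)$. Thus (b) holds.

Now suppose $L(0)=0$, and write $L(\sigma,z)=(-\langle q,z\rangle,\sigma q+Mz)$. The map $L'(x)=q+Mx$ satisfies $\|L'\|=\|L\|$ and $L=\widehat{(0,L')}$ on $\{y_1>0\}$. Let $E'$ be the map at level $k-1$ built from $\mu_1,\dots,\mu_k$ and $L'$. Then
$$T=\widehat{E'}\quad\text{on }\{y\in B_k:0<\|y\|\le1\}.\tag{7}$$

In case (b), if $\mu_0=0$, take $y=0$. If $\mu_0>0$, then $E'$ also falls under (b), and induction supplies a point $x$. For small $\sigma>0$, the point $y=\sigma(1,x)$ lies in the set in (7), because $\sqrt5<3$. It satisfies $T(y)=0$, as required.

In case (a), suppose $E(t,y)=0$. By (P1), $y\ne0$ and $T(y)=0$. Every summand of $\langle T(y),y\rangle$ must then vanish. From $\langle C(y),y\rangle=0$ we get $\|y\|\le1$. From $\langle\nabla f(y),y\rangle=\rho'(\gamma(y))\gamma(y)=0$ we get $y\in B_k$. By (7), $E'$ has a zero, contrary to induction. ∎

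**Theorem 13 (Sharpness of $h(n)$).** For every $n\ge1$, there are $h(n)$ monotone Lipschitz maps on $\mathbb R^n$ such that some mixture has no zero, while every mixture omitting a scenario has one.

*Proof.* Put $k=n-1$. Let $\mathcal W$ be the space of maps
$$R(t,y)=\big(-\langle b,y\rangle,\ tb+L(y)\big),$$
where $b\in\mathbb R^k$ and $L$ is skew-affine on $\mathbb R^k$. These maps are skew-affine, and
$$r=\dim\mathcal W=2k+k(k-1)/2=h(n)-n.$$
Choose a basis $R_1,\dots,R_r$, and put $R_0=-\sum_{j=1}^rR_j$. Scale these maps by a common factor so that their $L$-parts have norm at most one. The scenarios are
$$A_*^k+A_i^k+R_0\quad(0\le i\le k),\qquad A_*^k+R_j\quad(1\le j\le r).$$
With respective probabilities $\mu_i$ and $\nu_j$, their mixture is
$$F=A_*^k+\sum_i\mu_iA_i^k+R,\qquad R=\sum_j\Big(\nu_j-\sum_i\mu_i\Big)R_j.$$
Let $(b,L)$ be the data of $R$. Then $\|L\|\le1$.

We claim that $F$ has a zero if $b\ne0$. If not, Lemma 2, applied to $A_0=0$ and $A_1=F$, gives after summation a unit vector $u=(\alpha,d)$ with $\langle F,u\rangle\le0$ everywhere. Since $F-(0,C)$ is monotone,
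$$\langle F(su),u\rangle\ge\langle F(0),u\rangle+\langle C(sd),d\rangle\qquad(s>0).$$
Letting $s\to\infty$ forces $d=0$. Then $\alpha=\pm1$ and $\alpha(\mu_0\partial_tg_k-\langle b,y\rangle)\le0$ everywhere. This is impossible because $\partial_tg_k$ is bounded.

When $b=0$, Proposition 12 applies. Hence $F$ has no zero exactly when all $\mu_i>0$ and every $\nu_j$ equals $\sum_i\mu_i$. Such distributions exist, and each gives positive probability to all $h(n)$ scenarios. ∎

### 5.2 Sharpness for gradient mappings

**Proposition 14 (Sharpness of $2n-1$).** The number in Theorem 8 is optimal, even for $K=\mathbb R^n$ and functions with Lipschitz gradients.

*Proof.* For $n=1$, use $g_0$. Otherwise put $k=n-1$. Choose a basis $y^1,\dots,y^k$ of $\mathbb R^k$ lying in $B_k$, with all first coordinates equal to one. Its dual basis $c_1,\dots,c_k$ satisfies $\sum_i\langle c_i,y\rangle=y_1$. For $\|q\|\le1$, consider
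$$\mu_0\nabla g_k(t,y)+\Big(0,\ C(y)+\sum_{i=1}^k\mu_i\langle c_i,y\rangle_+\,c_i+q\Big).$$
This is the Lipschitz gradient of a convex function.

If $q\ne0$, it has a zero by the Brouwer argument in Proposition 12. Let $q=0$. If $\mu_0=0$, take $y=0$. If $\mu_i=0$ for some $i\ge1$, take a small positive multiple of $y^i$ and large $t$. If all $\mu_i>0$, a zero would have $y\in B_k\setminus\{0\}$ and $\langle c_i,y\rangle\le0$ for all $i$. This is impossible, since $y_1>0$ on $B_k\setminus\{0\}$.

Form the scenarios as in Theorem 13, using $(0,C)$ as the common term and the $k$-dimensional space of constant maps $(0,q)$ in place of $\mathcal W$. There are $n+k=2n-1$ scenarios. Some mixture is unsolvable, and every unsolvable mixture uses all of them. ∎

## 6 Concluding remarks

For finitely many monotone scenarios, solvability under every distribution is decided by mixtures whose size depends only on the dimension. The exact size is $2n-1$ for convex minimization and $n(n+3)/2-1$ for Lipschitz variational inequalities. For general maximal monotone operators, we have determined only its quadratic order. Whether $h(n)$ scenarios also suffice in that class remains open.

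## 7 Appendix

**Proof of Lemma 11.** Let $y=(\sigma,\sigma x)$ correspond to $z=(1/\sigma,x)$, and similarly let $y'$ correspond to $z'$. Direct substitution gives
$$\langle\widehat A(y),y'-y\rangle=\sigma\sigma'\langle A(z),z'-z\rangle.$$
Hence $\widehat A$ is monotone.

We claim that $\Psi=(-ta-\langle T,x\rangle,T)$ is bounded and Lipschitz in $(\log t,x)$ for $t>0$ and $\|x\|\le5$. This is clear when $A=(0,T(x))$.

For $A=\nabla g_{k-1}$, put $s=t/j^3$ and $\kappa=j^{-2}-x_1/j-s-f(x)$. Apart from the factor $2^{-j}$, the $j$th term of the series contributes $-s\rho'(\kappa)$ to $ta$ and $\rho'(\kappa)\nabla_x\kappa$ to $T$. Both vanish for $s\ge6$. They are therefore bounded and Lipschitz in $(\log s,x)$, uniformly in $j$. This proves the claim.

On the convex cone $Q=\{y:0<\|y\|\le5y_1\}$, the derivatives of $\log t$ and $x$ with respect to $y$ are $O(1/\sigma)$. Thus $\widehat A=\sigma\Psi$ is Lipschitz on $Q$, and $\|\widehat A(y)\|=O(\|y\|)$ there.

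Put $\chi(y)=\min\{1,5-\|y\|/y_1\}$ on $Q$. Since $\|\nabla\chi\|=O(1/\|y\|)$, the map $\chi\widehat A$, extended by zero, is Lipschitz on $\mathbb R^k$. The symmetric part of its derivative is positive semidefinite almost everywhere outside
$$\Sigma=\{y\ne0:4y_1\le\|y\|\le5y_1\}.$$

The convex function $\varphi=\gamma_+^2$ has a Lipschitz gradient that vanishes on $B_k$. On $\Sigma$ we have $\gamma>0$ and
$$\langle\nabla^2\varphi(y)w,w\rangle=2\langle\nabla\gamma(y),w\rangle^2+\frac{2\gamma(y)}{\|y\|}\|w^\perp\|^2,$$
where $w^\perp$ is the component of $w$ orthogonal to $y$. This form is positive definite, because $\langle\nabla\gamma(y),y\rangle=\gamma(y)>0$. By homogeneity and compactness, it is uniformly positive definite on $\Sigma$.

For large $c$, the derivative of the Lipschitz map $A^\sharp=\chi\widehat A+c\nabla\varphi$ therefore has positive semidefinite symmetric part almost everywhere. Hence $A^\sharp$ is monotone. It vanishes at zero and agrees with $\widehat A$ on $B_k\setminus\{0\}$. ∎
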